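# A Short Proof of the Convergence of the Proximal Point Method for Quasiconvex Functions on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papa Quiroz and Oliveira proved that, on a finite-dimensional Hadamard manifold, the proximal point method with bounded parameters converges to a limiting critical point of any continuous quasiconvex function that attains its minimum. This paper gives a short proof of that theorem, with lower semicontinuity in place of continuity. The geometric part of the proof is a comparison of each iterate with one explicit point, obtained by inversion in a sphere. No projections, angles, derivatives or subdifferential calculus are needed. We also give a direct proof of their companion theorem for functions that are bounded below and have the Łojasiewicz property, assuming that the iterates are bounded and that the parameters are bounded away from zero and infinity.

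**Keywords:** Proximal Point Method, Hadamard Manifolds, Quasiconvex Functions, Łojasiewicz Property, Fejér Convergence.

## 1 Introduction

We study the problem
$$\min_{x\in M} f(x), \tag{1.1}$$
where $M$ is a finite-dimensional Hadamard manifold with distance $d$, and $f:M\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. Given $x^0\in M$ and parameters $\lambda_k>0$, the proximal point method chooses
$$x^k\in\arg\min\{f(x)+(\lambda_k/2)\,d^2(x,x^{k-1}):x\in M\},\qquad k\ge1. \tag{1.2}$$
The method goes back to Martinet [10] and Rockafellar [16]. For convex functions on Hadamard manifolds it was analyzed by Ferreira and Oliveira [7].

For continuous quasiconvex $f$ with a minimizer, Papa Quiroz and Oliveira first obtained convergence when $\lambda_k\to0$, see [13]. They then showed that, if $\{\lambda_k\}$ is merely bounded, $\{x^k\}$ converges to a limiting critical point. This is Theorem 4.5 of [12], the result singled out in the conclusion of that paper and the subject of the journal article [14]. The proof in [12] obtains Fejér convergence from the projection theorem for convex sets and the law of cosines. It then shows that the steps tend to zero. Criticality follows from a subdifferential sum rule, the gradient of $d^2$, parallel transport and the continuity of $f$.

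The shortest related argument known to us is due to Khatibzadeh and Mohebbi [8, Lemma 3.3 and Theorems 3.4, 3.6, 3.7], who work in Hadamard spaces. They test (1.2) on a one-parameter family of points, pass to a limit to obtain a three-term projection inequality, and apply $\Delta$-convergence and Opial's lemma. They obtain criticality by letting $k\to\infty$ in the inequality that defines $x^k$; see also Pauwels [15] for Fréchet stationarity in Euclidean spaces. Their statements require $f$ to be weakly convex and so do not contain the theorem of [12], although their argument can be adapted to it. The monotonicity of distances behind all these proofs also appears in the theory of self-contracted curves, see Daniilidis et al. [6] and Ohta [11, Proposition 4.6].

The main result of this paper is a simpler proof of Theorem 4.5 of [12], given in Proposition 3.1 and Theorem 3.1. We keep the classical Fejér scheme and the passage to the limit used in [8]. What we change is the geometric step. Suppose that an iteration moved away from a point $z$ with $f(z)\le f(x^k)$. Then the inverse of $x^k$ in the sphere centered at $z$ through $x^{k-1}$ would be a strictly better solution of (1.2). Checking this takes one substitution, in which two terms cancel. It replaces the projection theorem and the law of cosines in [12], and the family of test points, the limit and the three-term inequality in [8].

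The paper is organized in the following way. Section 2 fixes the notation. Section 3 treats cluster points, then the quasiconvex case, and finally the Łojasiewicz case (Theorem 4.3 of [12]). Section 4 contains concluding remarks.

## 2 Some Basic Facts on Hadamard Manifolds

A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Any two of its points are joined by a unique geodesic, and its closed bounded subsets are compact. Curvature enters through the standard CAT(0) inequality.

**Theorem 2.1** *Let $p,x,z\in M$ and let $\gamma:[0,1]\to M$ be the geodesic with $\gamma(0)=z$ and $\gamma(1)=x$. For all $s\in[0,1]$,*
$$d^2(\gamma(s),p)\le(1-s)\,d^2(z,p)+s\,d^2(x,p)-s(1-s)\,d^2(z,x). \tag{2.1}$$

**Proof.** See [3, Chapter 1] or [11, inequality (3.1)]. ∎

**Definition 2.1** *The function $f$ is quasiconvex if $f(\gamma(s))\le\max\{f(\gamma(0)),f(\gamma(1))\}$ for every geodesic $\gamma:[0,1]\to M$ and every $s\in[0,1]$.*

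Equivalently, $\operatorname{dom}f$ is convex and $f$ is quasiconvex on it.

**Definition 2.2** *Let $x\in\operatorname{dom}f$. The Fréchet subdifferential $\widehat\partial f(x)$ is the set of $v\in T_xM$ such that*
$$f(y)\ge f(x)+\langle v,\exp_x^{-1}y\rangle+o(d(x,y))\qquad\text{as }y\to x.$$
*The limiting subdifferential $\partial f(x)$ is the set of limits of vectors $v^n\in\widehat\partial f(x^n)$, parallel transported to $x$, where $x^n\to x$ and $f(x^n)\to f(x)$. The point $x$ is a limiting critical point if $0\in\partial f(x)$.*

The only property of $\partial f$ that we use is $\widehat\partial f(x)\subset\partial f(x)$, which follows by taking constant sequences.

## 3 Proximal Method for Unconstrained Minimization

Throughout this section we make two assumptions.

**Assumption A.** $f$ is proper, lower semicontinuous on $M$ and bounded below.

**Assumption B.** $0<\lambda_k\le\bar\lambda$ for all $k$.

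The function minimized in (1.2) has compact sublevel sets, so $x^k$ exists, and $f(x^k)$ is finite for $k\ge1$. Any choice of minimizer is allowed. By definition,
$$f(x^k)+\frac{\lambda_k}{2}d^2(x^k,x^{k-1})\le f(y)+\frac{\lambda_k}{2}d^2(y,x^{k-1})\qquad\forall y\in M. \tag{3.1}$$

**Proposition 3.1** *Under Assumptions A and B, every cluster point $\bar x$ of $\{x^k\}$ satisfies $f(\bar x)\le f(x^k)$ for all $k$, and*
$$f(\bar x)\le f(y)+\frac{\bar\lambda}{2}d^2(y,\bar x)\qquad\forall y\in M. \tag{3.2}$$
*In particular, $0\in\widehat\partial f(\bar x)\subset\partial f(\bar x)$.*

**Proof.** Taking $y=x^{k-1}$ in (3.1) shows that $\{f(x^k)\}$ is nonincreasing. Lower semicontinuity then gives $f(\bar x)\le f(x^k)$ for all $k$. Hence, by (3.1),
$$f(\bar x)\le f(x^{k+1})\le f(y)+\frac{\lambda_{k+1}}{2}d^2(y,x^k)\qquad\forall y\in M. \tag{3.3}$$
Bounding $\lambda_{k+1}$ by $\bar\lambda$ and letting $x^k\to\bar x$ along a subsequence yields (3.2). Since $d^2(y,\bar x)=o(d(y,\bar x))$, we get $0\in\widehat\partial f(\bar x)$. ∎

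### 3.1 The Quasiconvex Case

**Assumption C.** $f$ is quasiconvex and has a global minimizer.

**Theorem 3.1** *Under Assumptions A, B and C, the sequence $\{x^k\}$ converges to a limiting critical point of $f$. Moreover, the limit satisfies (3.2).*

**Proof.** We claim that, for $k\ge1$ and $z\in M$,
$$f(z)\le f(x^k)\quad\Longrightarrow\quad d(z,x^k)\le d(z,x^{k-1}). \tag{3.4}$$
Write $x=x^k$ and $p=x^{k-1}$. Suppose that $f(z)\le f(x)$ but $d(z,x)>d(z,p)$, so that $x\ne p$. Let $\gamma$ be the geodesic from $z$ to $x$, and put
$$s=\frac{d^2(z,p)}{d^2(z,x)}\in[0,1),\qquad y=\gamma(s).$$
For this $s$ the first and last terms on the right of (2.1) cancel, so
$$d^2(y,p)\le s\,d^2(x,p)<d^2(x,p).$$
Quasiconvexity gives $f(y)\le f(x)$. These two inequalities contradict (3.1), and (3.4) follows.

With $z$ a global minimizer, (3.4) shows that $\{x^k\}$ is bounded, so it has a cluster point $\bar x$. By Proposition 3.1 we may also take $z=\bar x$. Thus $\{d(\bar x,x^k)\}$ is nonincreasing and has a subsequence tending to $0$, so $x^k\to\bar x$. By the same proposition, $\bar x$ satisfies (3.2) and is a limiting critical point. ∎

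This proves Theorem 4.5 of [12] in full. Continuity was not used, and the conclusion (3.2) is stronger than $0\in\partial f(\bar x)$.

**Remark 3.1** The test point satisfies $d(z,y)\,d(z,x)=d^2(z,p)$, so it is the inverse of $x$ in the sphere with center $z$ through $p$. In Euclidean space the triangles $zyp$ and $zpx$ are similar, whence $d(y,p)=\sqrt s\,d(x,p)$. Nonpositive curvature can only shorten $d(y,p)$.

**Corollary 3.1** *Under Assumptions A, B and C, the limit $\bar x$ is a global minimizer if $\liminf_k\lambda_k=0$ or if $f$ is convex.*

**Proof.** In the first case, take the lower limit in (3.3). In the second, let $\gamma$ be the geodesic from $\bar x$ to a global minimizer $x^*$. Taking $y=\gamma(t)$ in (3.2) and using convexity gives $f(\bar x)-f(x^*)\le(\bar\lambda t/2)\,d^2(\bar x,x^*)$ for $t\in(0,1]$. Now let $t\to0$. ∎

**Remark 3.2** Lower semicontinuity on all of $M$ is part of the setting of [12], see problem (1.1) there. Continuity relative to $\operatorname{dom}f$ cannot replace it. On $\mathbb R^2$, let $f(u,v)=\max\{u,0\}^2$ if $u+v>0$, and $f(u,v)=+\infty$ otherwise. This function is convex, is continuous relative to its domain and attains its minimum. With $\lambda_k=2$ and $x^0=(1,0)$, the iterates $x^k=(2^{-k},0)$ converge to a point outside $\operatorname{dom}f$.

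### 3.2 The Generalized Łojasiewicz Case

This subsection is not needed for Theorem 3.1. It shows that Proposition 3.1 also leads quickly to Theorem 4.3 of [12], whose Euclidean form is due to Attouch and Bolte [1]. The telescoping and trapping scheme is that of [1, 2]. An estimate of the form (3.6) was obtained by other means in [4]. We replace Assumption C by the following.

**Assumption D.** For each limiting critical point $\bar x$ there are $\varepsilon,C>0$ and $\theta\in[0,1)$ such that $|f(x)-f(\bar x)|^\theta\le C\|v\|$ whenever $d(x,\bar x)<\varepsilon$ and $v\in\partial f(x)$.

**Theorem 3.2** *Suppose that Assumptions A, B and D hold, that $\lambda_k\ge\lambda'>0$ for all $k$, and that $\{x^k\}$ is bounded. Then $\sum_k d(x^k,x^{k-1})<+\infty$, and $\{x^k\}$ converges to a limiting critical point of $f$.*

**Proof.** Let $\bar x$ be a cluster point. It is critical by Proposition 3.1; let $\varepsilon,C,\theta$ be its constants. Put
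$$r_k=f(x^k)-f(\bar x),\qquad \delta_k=r_{k-1}-r_k,\qquad d_k=d(x^k,x^{k-1}).$$
The sequence $\{r_k\}$ is nonincreasing, and (3.3) with $y=\bar x$ shows that $r_k\to0$. After discarding finitely many terms we have $0\le r_k\le1$, so we may enlarge $\theta$ and assume $\theta\ge1/2$. By (3.1),
$$\lambda_kd_k^2\le2\delta_k, \tag{3.5}$$
and therefore $d_k\to0$.

The function $q=(\lambda_k/2)\,d^2(\cdot,x^{k-1})$ is smooth, and its gradient at $x^k$ has norm $\lambda_kd_k$. Expanding $q$ to first order in (3.1) gives $-\operatorname{grad}q(x^k)\in\widehat\partial f(x^k)$. Hence, if $d(x^k,\bar x)<\varepsilon$, then $r_k^\theta\le C\lambda_kd_k$. Since $r_{k-1}^\theta\le r_k^\theta+\delta_k^\theta\le r_k^\theta+\delta_k^{1/2}$, inequality (3.5) then gives
$$d_k\,r_{k-1}^\theta\le C\lambda_kd_k^2+d_k\delta_k^{1/2}\le L\delta_k,\qquad L:=2C+\sqrt{2/\lambda'}.$$
The function $\varphi(t)=Lt^{1-\theta}/(1-\theta)$ is concave with derivative $Lt^{-\theta}$. Consequently,
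$$d(x^k,\bar x)<\varepsilon\quad\Longrightarrow\quad d_k\le\varphi(r_{k-1})-\varphi(r_k). \tag{3.6}$$
(If $r_{k-1}=0$, both sides vanish by (3.5).)

Choose $m$ such that $d_k<\varepsilon/2$ for all $k>m$ and such that
$$d(x^k,\bar x)+\varphi(r_k)<\varepsilon/2 \tag{3.7}$$
holds for $k=m$. If (3.7) holds at an index $k-1\ge m$, then $d(x^k,\bar x)<\varepsilon$, and (3.6) with the triangle inequality gives (3.7) at the index $k$. So (3.6) applies to every $k>m$, and $\sum_{k>m}d_k\le\varphi(r_m)$. Thus $\{x^k\}$ is a Cauchy sequence and converges to $\bar x$. ∎

## 4 Conclusion

The quasiconvex convergence theorem follows from the defining inequality (3.1), one substitution in (2.1), and the compactness of closed balls. Compared with [12], the proof dispenses with projections, angles, estimates on the steps and the whole subdifferential calculus. Compared with a finite-dimensional adaptation of [8], the gain is smaller and lies in the proof of (3.4), where a single test point replaces a limiting argument. Since only distances and geodesics appear, convergence and (3.2) hold under Assumptions A, B and C in any CAT(0) space whose closed balls are compact.

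We make no claim about the separate results on Bregman distances in Section 5 of [12]. Their analysis uses the affinity of $x\mapsto\langle v,\exp_y^{-1}x\rangle$, which fails in general on curved manifolds [5, 9]. That property plays no role here.
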